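# Distinguishing Overlapping Communities from Blockmodels in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with overlapping communities are meant to describe networks that blockmodels cannot. Here we ask how many disjoint blocks it takes to reproduce an overlapping model in total variation, so that no test based on the whole network can tell the two apart. For $n$ nodes and degrees of order $d$, with $1\le d\le\log n$, we show that the worst-case answer is $n^{\Theta(1/(\log^*n-\log^*d))}$, where $\log^*$ is the iterated logarithm. The upper bound allows any number of communities. It holds for every latent variable model whose edge probabilities are of a common order up to degree parameters, with no smoothness or rank condition. At bounded degree, every such model is therefore indistinguishable from a blockmodel with $n^{o(1)}$ blocks. The lower bound is attained by an identifiable model with at most $(\log n)^2$ overlapping communities. For a fixed number $K$ of communities and bounded degree, the answer for degree-corrected blocks is of order $(\log n/\log\log n)^{K-1}$.

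## 1 Introduction

Statistical models for communities in networks come in two kinds. The stochastic block model (SBM) of Holland et al. (1983) and its degree-corrected version (DCSBM; Karrer and Newman, 2011) place each node in one community. Overlapping models let a node belong to several (Airoldi et al., 2008; Ball et al., 2011). A general model of the second kind is the overlapping continuous community assignment model (OCCAM) of Zhang, Levina and Zhu (2014). Those authors point out that an edge may be due either to shared memberships or to a strong connection between different communities. They give conditions under which the matrix of edge probabilities decides between these explanations. Estimation with a given number of communities has since been studied in depth (Jin et al., 2024; Ke and Wang, 2022).

In this paper, we ask whether the observed network can make the same decision when the competing explanation is allowed more communities. Binary memberships in $K$ communities can always be recoded as $2^K$ disjoint blocks (Abbe and Sandon, 2015), but continuous memberships have no such exact recoding. On data, Peixoto (2015) found that non-overlapping models are often preferred once the number of groups is free. The number of blocks at which overlap becomes invisible limits every such comparison. It also limits goodness-of-fit testing for blockmodels, studied for example by Lei (2016).

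We first recall what is known about approximation by blockmodels. Most of this work concerns the edge probabilities, in cut norm (Frieze and Kannan, 1999) or in mean square under smoothness assumptions (Olhede and Wolfe, 2014). Small error in these senses does not make two networks indistinguishable, since even the degree distribution detects some differences of order $n^{-1/2}$. Janson (2010) gave a criterion for closeness in total variation that compares edge probabilities pair by pair. Applied to memberships rounded to a grid, it asks for more than $(nd)^{(K-1)/2}$ blocks. Latent structure can also be hidden because it is weak (Mossel et al., 2015), while structure above the Kesten–Stigum threshold can be learned at bounded degree (Abbe et al., 2023). We put no restriction on signal strength.

The closest results concern mixtures of independent observations. Polyanskiy and Wu (2020) call the number of components needed to imitate any member of a class of mixtures its statistical degree. Ma et al. (2024) determine it for Gaussian mixtures, using moment matching for the upper bound, as in Ghosal and van der Vaart (2001), and moment matrices for the lower bound. Our result for fixed $K$ combines these ideas with the tree counts of Bickel et al. (2011). Matching all the relevant moments already takes polynomially many blocks when $K=(\log n)^2$, and does not apply to models of unbounded rank. We know of no earlier subpolynomial bound for such models.

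Our main result determines the number of blocks, up to a constant in the exponent, for all degrees between $1$ and $\log n$. The key observation is that information about a node is smoothed each time it crosses an edge. After $t$ crossings, the possible likelihood functions of a node's latent type lie within a multiple of $N^{-t/4}$ of a single $N$-dimensional space, however rough the model is. A blockmodel only has to be correct on that space. The multiple depends on the size of the node's neighborhood, and its expectation grows like a tower of height $t$. This produces the iterated logarithm, and a matching construction shows that it cannot be removed.

Section 2 defines the models, and Section 3 describes the approximating blockmodel. Section 4 states the results and checks their conditions in an example. Section 5 discusses limitations and open questions. Proofs are in the Appendix.

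## 2 Overlapping and non-overlapping models

### 2.1 The models

In every model, nodes $1,\dots,n$ receive i.i.d. latent types. Given the types, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $W_{ij}$. All parameters may depend on $n$ unless stated otherwise.

Under OCCAM,
$$W_{ij}=\alpha_n\theta_i\theta_j\,Z_{i\cdot}BZ_{j\cdot}^T .\tag{2.1}$$
The membership vector $Z_{i\cdot}\sim\mathcal F_Z$ is a non-negative row vector in $\mathbb R^K$ of Euclidean norm one, and node $i$ is *pure* if it is a coordinate vector. The degree parameter $\theta_i\sim\mathcal F_\Theta$ is positive and bounded, has mean one, and is independent of $Z_{i\cdot}$. The matrix $B$ is positive definite, with non-negative entries and unit diagonal.

Our upper bound covers a much larger family of inhomogeneous random graphs (Bollobás et al., 2007). Let $\mathcal M(n,d,b)$ be the set of network distributions for which the types $x_i$ are drawn from an arbitrary probability space $(\Omega,\mu)$ and
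$$W_{ij}=\frac dn\,\vartheta(x_i)\vartheta(x_j)\,u(x_i,x_j),\tag{2.2}$$
where $\vartheta$ and $u$ are measurable and satisfy the following conditions.

- **A1.** $0\le\vartheta\le1$ and $1\le d\le\log n$.
- **A2.** The kernel $u$ is symmetric and $b\le u\le1$, where $b>0$.

An OCCAM belongs to this class, whatever the value of $K$, if all $B_{kl}\ge b$ and $n\alpha_n\theta_i^2\|Z_{i\cdot}\|_1^2\le d$. To see this, take $u=ZBZ'^T/(\|Z\|_1\|Z'\|_1)$ and absorb the other factors into $\vartheta$. The class also contains non-linear rules for combining memberships, and latent space models of any dimension.

An *SBM with $L$ blocks* is any model with at most $L$ types. Its block proportions and edge probabilities are unrestricted. A *DCSBM with $L$ blocks* has types $(c_i,\theta_i)$, with $c_i\in\{1,\dots,L\}$ and $\theta_i$ non-negative and bounded, and $W_{ij}=\theta_i\theta_jB'_{c_ic_j}$. The joint law of $(c_i,\theta_i)$ is arbitrary. We call the DCSBM *sparse* if every pair of types has edge probability at most $(\log n)/n$.

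### 2.2 Indistinguishability

We compare distributions $P,Q$ of the adjacency matrix by $\mathrm{TV}(P,Q)=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. If this tends to zero, the two networks can be coupled to be identical with probability tending to one.

This differs from a failure of identifiability. Theorem 2.1 of Zhang, Levina and Zhu (2014) shows that $W$ determines the normalized parameters of (2.1) when each community has a pure node. The blockmodels below have a different $W$, but nearly the same distribution once the types are integrated out.

## 3 A construction of the approximating blockmodel

Grouping similar types and averaging $u$ over the groups is not accurate enough for our purpose. We instead keep a small set of types, and adjust their weights and connections so that certain integrals are preserved exactly. Write $\rho(f)=\int f\,d\rho$ and $(Uf)(x)=\int u(x,y)f(y)\,d\mu(y)$. Given a depth $t$ and a dimension $N$, the construction has four steps.

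1. Sample the type space to make it finite.
2. For each $s\le t$, find an $N$-dimensional space that nearly contains the likelihood functions of neighborhoods of depth $s$. Let $V$ be spanned by these spaces and their multiples by $\vartheta$.
3. Draw independent random measures that have mean $\mu$, have few atoms, and integrate $V$ and some auxiliary functions exactly. Their average $\nu$ gives the blocks and their proportions.
4. Perturb $u$ to a symmetric kernel $u^*$ such that $\int u^*(x,y)f(y)\,d\nu(y)=(Uf)(x)$ for all $f\in V$.

Condition A2 keeps the perturbed probabilities non-negative. The number of blocks is polynomial in $N$, with an exponent that does not depend on $t$. We will take $N\approx n^{8/t}$, with $t$ nearly as large as the neighborhood sizes allow. Section 6.2 gives the details.

## 4 Asymptotic equivalence

### 4.1 Main result

Let $\log^{(k)}$ denote the $k$-fold natural logarithm, and let $\log^*x=\min\{k\ge0:\log^{(k)}x\le1\}$. Put
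$$h=\log^*n-\log^*d .$$
Under A1 we have $1\le h\le\log^*n$.

**Theorem 4.1 (Main theorem).** *There are absolute constants $c,C>0$ and a sequence $\eta_n\to0$ such that the following hold for all large $n$ and all $1\le d\le\log n$.*

*(i) For every $b\in(0,1]$ and $P\in\mathcal M(n,d,b)$, there is an SBM $Q$ with at most $b^{-2}n^{C/h}$ blocks such that $\mathrm{TV}(P,Q)\le\eta_n$.*

*(ii) There are an OCCAM $P\in\mathcal M(n,d,1/2)$ and an event $\mathcal E$ such that $P(\mathcal E)\ge1-\eta_n$, while $Q(\mathcal E)\le\eta_n$ for every SBM and every sparse DCSBM $Q$ with at most $n^{c/h}$ blocks. This OCCAM has $K\le(\log n)^2$, $\theta_i\equiv1$ and $\lambda_{\min}(B)\ge1/4$. With probability tending to one, each of its communities has pure nodes.*

Remark: For fixed $d$ and $b\le1/2$, the worst-case number of blocks is $n^{\Theta(1/\log^*n)}$. It is $n^{o(1)}$ exactly when $d\le\log^{(k)}n$ eventually, for every fixed $k$. At $d=\log\log n$, for example, polylogarithmically many overlapping communities can require polynomially many blocks.

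**Corollary 4.2.** *Fix $b\in(0,1/2]$ and $\eta\in(0,1/2)$.*

*(i) A test that has level $\alpha$ under all SBMs with at most $b^{-2}n^{C/h}$ blocks has power at most $\alpha+\eta_n$ against every member of $\mathcal M(n,d,b)$.*

*(ii) The number of total variation balls of radius $\eta$ needed to cover $\mathcal M(n,d,b)$ is $\exp(n^{\Theta(1/h)})$.*

Far fewer blocks are needed when $K$ is fixed. Let $X=\theta_1Z_{1\cdot}$, $\bar X=\mathbb EX$ and $\Sigma=\mathbb EX^TX$. The lower bound in this case uses two conditions.

- **B1.** $\mathcal F_Z$ dominates a positive multiple of surface measure on some non-empty open subset of the sphere.
- **B2.** The vectors $(B\Sigma)^{j}B\bar X^T$, $0\le j<K$, span $\mathbb R^K$.

Condition B1 says that some memberships vary continuously. Condition B2 is the analogue of the linear independence condition of Bickel et al. (2011).

**Theorem 4.3.** *Consider an OCCAM with $\alpha_n=a/n$, where $a>0$, $K\ge2$, $B$, $\mathcal F_Z$ and $\mathcal F_\Theta$ are fixed. Let $L_n=(\log n/\log\log n)^{K-1}$. There are constants $c_K,C_K>0$ with the following properties.*

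*(i) Some sparse DCSBM with at most $C_KL_n$ blocks, and the same $\mathcal F_\Theta$, is at total variation distance $o(1)$ from the OCCAM.*

*(ii) Under B1 and B2, a single test separates the OCCAM from all sparse DCSBMs with at most $c_KL_n$ blocks, with error probabilities tending to zero uniformly.*

### 4.2 Example: checking conditions

Take $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0<\rho<1$. Suppose that $\theta_i\le M_\theta$ and that each node belongs to at most $s$ communities. Then $\|Z_{i\cdot}\|_1^2\le s$, so we may take $b=\rho$ and $d=\max(1,sM_\theta^2n\alpha_n)$. If these are fixed, $n^{O(1/\log^*n)}$ blocks suffice for every $K$ and $\mathcal F_Z$.

For Theorem 4.3, keep this $B$ and let $\mathcal F_Z=(1-\pi_o)\mathcal F_p+\pi_o\mathcal F_o$. Here $\mathcal F_p$ gives the pure types distinct positive probabilities $\pi_1,\dots,\pi_K$, and $\mathcal F_o$ is uniform on the positive part of the sphere. Condition B1 holds whenever $\pi_o>0$.

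At $\pi_o=0$, the vectors in B2 are multiples of $(BD)^j\mathbf 1$, $1\le j\le K$, where $D=\mathrm{diag}(\pi)$. The matrix $BD=(1-\rho)D+\rho\mathbf 1\pi^T$ is invertible, and these vectors have the same rank as $\mathbf 1,D\mathbf 1,\dots,D^{K-1}\mathbf 1$. That rank is $K$ by the Vandermonde formula. The determinant in B2 is thus a non-zero polynomial in $\pi_o$, so B2 holds for all but finitely many values of $\pi_o$.

## 5 Discussion

The results measure what overlap adds to a blockmodel. At bounded degree, no member of (2.2) with fixed $b$ has an observable feature that $n^{o(1)}$ disjoint blocks cannot reproduce. Evidence for overlap within this class therefore always rests on a restriction of the competing blockmodel. On the other hand, the gain in parsimony can be very large: $(\log n)^2$ overlapping communities may do the work of $n^{c/h}$ blocks.

The results have several limitations. They are asymptotic, and the constants are much too large to guide the choice of the number of blocks in practice. The construction starts from the true model, so it is not an estimator, and the blockmodel it produces need not be assortative. In the model of Theorem 4.1(ii), the proportion of pure nodes is $n^{-1/2}$. This is enough for identifiability, but it is not bounded away from zero.

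We have not determined the best constant in the exponent or the true dependence on $b$. Kernels with zeros, unbounded degree parameters and degrees above $\log n$ also remain open.

## 6 Appendix

Throughout, $n$ is sufficiently large, and $C$ denotes a constant that may change from line to line. It is absolute except in Section 6.4. Notation introduced in Sections 6.2–6.4 is local to each.

### 6.1 Preliminary lemmas

Suppose $W_{ij}=(D/n)p(x_i,x_j)$ with $0\le p\le1$. Draw an Erdős–Rényi graph $H\sim G(n,D/n)$ independently of the types. Give each edge of $H$ the label $\sigma\in\{0,1\}$ with probability $p_\sigma(x_i,x_j)$, where $p_1=p$ and $p_0=1-p$. The edges labelled $1$ form the network. The distance between two network distributions is therefore at most the average over $H$ of the distance between their label distributions. Given $H$, only nodes adjacent in $H$ interact. We will use the bound
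$$\mathbb P(\text{maximum degree of }H>\Delta)\le n(eD/\Delta)^\Delta .\tag{6.1}$$

**Lemma 6.1.** *Let the types lie in a bounded subset of a Euclidean space, on which $p$ is a bilinear form with values in $[0,1]$. If two type distributions have the same moments up to order $\Delta$, their network distributions are within $n(eD/\Delta)^\Delta$ in total variation.*

*Proof.* Given $H$ and the types, the probability of a labelling is a polynomial of degree at most $\deg_H(i)$ in $x_i$. The two label distributions therefore coincide if all degrees are at most $\Delta$. ∎

We use this lemma with the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006). It states that, given a probability measure and a $k$-dimensional space of integrable functions containing the constants, some probability measure with at most $k$ atoms gives the same integrals. The atoms can be chosen in any set of full measure.

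The next lemma is a replacement argument of Lindeberg type. Let $\mu,\nu$ be type distributions on one space, with network distributions $P_\mu,P_\nu$. Fix $H$ and a node $i$. Give the nodes $j<i$ the law $\nu$ and the nodes $j>i$ the law $\mu$. For a set of nodes $I\ni i$ and a labelling $\sigma$ of the edges meeting $I$, let $m_\sigma(x)$ be the probability of $\sigma$ given $x_i=x$ and the types outside $I$. Define
$$\mathcal D_i(I)=\mathbb E\sum_\sigma|\mu(m_\sigma)-\nu(m_\sigma)|,$$
where the expectation is over the types outside $I$.

**Lemma 6.2.** *(a) For any sets $I_i\ni i$, possibly depending on $H$, we have $\mathrm{TV}(P_\mu,P_\nu)\le\mathbb E_H\sum_i\mathcal D_i(I_i)$.*

*(b) Let $\deg_H(i)=k$. If $p$ is fixed and $\nu$ is the average of $J$ i.i.d. random probability measures with mean $\mu$, then $\mathbb E_\nu\mathcal D_i(\{i\})\le4^kJ^{-1/2}$.*

*(c) Replacing $p$ by a $[0,1]$-valued kernel within $\delta$ of it changes $\mathcal D_i(\{i\})$ by at most $4^k\delta$.*

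*Proof.* (a) Change the laws of the nodes from $\mu$ to $\nu$ in order. At step $i$, reveal the types outside $I_i$, which can only increase the distance. These types have the same law before and after the step. Given them, so do the labels of edges not meeting $I_i$, and those labels are independent of the others. The step therefore costs at most $\mathcal D_i(I_i)$.

(b) Draw each neighbor with law $\nu$ by first picking one of the $J$ measures. Condition on the chosen indices, the chosen measures and the types of all neighbors. Then $m_\sigma$ is a fixed function with values in $[0,1]$, and at least $J-k$ measures are still i.i.d. with mean $\mu$. Hence $\mathbb E|\mu(m_\sigma)-\nu(m_\sigma)|\le k/J+J^{-1/2}\le2^kJ^{-1/2}$. There are $2^k$ labellings.

(c) Each $m_\sigma$ changes by at most $k\delta$, and $2k\,2^k\le4^k$. ∎

Both lower bounds use tree counts. Let $F$ be a rooted tree with $v$ vertices, and let $\mathrm{ch}(w)$ be the number of children of vertex $w$. Attach to each $w$ a function $\xi_w$ of the type, with $|\xi_w|\le C_1$ and $C_1\ge1$. For $n/3\le n_1\le n$, put
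$$\hat T_F=\frac{(n/D)^{v-1}}{n_1(n_1-1)\cdots(n_1-v+1)}\sum_\varphi\prod_{ww'\in F}A_{\varphi(w)\varphi(w')}\prod_w\xi_w(x_{\varphi(w)}),$$
where $\varphi$ runs over injections of the vertices of $F$ into $\{1,\dots,n_1\}$.

**Lemma 6.3.** *If $D\ge1$ and $v\le\log n$, then $\hat T_F$ is unbiased for $\mathbb E\prod_{ww'\in F}p(x_w,x_{w'})\prod_w\xi_w(x_w)$. Its standard deviation is at most $n^{-1/2}\prod_w(12C_1\,\mathrm{ch}(w)!)$.*

*Proof.* Unbiasedness is immediate. Terms with disjoint images are independent. For any other pair of injections, call the partial bijection $\varphi^{-1}\circ\varphi'$ its pattern. If the two copies share $j$ vertices and $e$ edges, these form a forest with $\kappa=j-e\ge1$ components. The covariance of the two terms is at most $2C_1^{2v}(D/n)^{2(v-1)-e}$. Given $\varphi$ and the pattern, there are at most $n^{v-j}$ choices of $\varphi'$. The denominator of $\hat T_F$ is at least $(n/4)^v$, so
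$$\mathrm{Var}\,\hat T_F\le2(4C_1^2)^v\sum_{\text{patterns}}n^{-\kappa}.$$

To count patterns with $\kappa$ components, choose the shared forest in at most $4^v$ ways. Choose the image of one root in each component in at most $v^\kappa$ ways. Now work outward from these roots, mapping the children of each vertex by a uniformly random injection into the neighbors of its image. Distinct vertices of a pattern have distinct images, so each compatible pattern is produced with probability at least $1/\prod_w\deg(w)!$. There are thus at most $\prod_w\deg(w)!\le2^v\prod_w\mathrm{ch}(w)!$ compatible patterns.

Summing over $\kappa$ gives $\mathrm{Var}\,\hat T_F\le4v(32C_1^2)^vn^{-1}\prod_w\mathrm{ch}(w)!$. The bound follows since $4v\le4^v$. ∎

### 6.2 Proof of the upper bound

**Proof outline:** We build operators with rapidly decaying singular values (Lemma 6.4), and then a small model that is exact on their leading singular spaces (Lemma 6.5). The likelihood functions of tree-like neighborhoods are close to these spaces, even when the two models are mixed (Lemma 6.6). Lemma 6.2 then gives the result.

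Replace $u$ by $u/2$ and take $D=2d$. Thus $b/2\le u\le1/2$ and $p(x,y)=\vartheta(x)\vartheta(y)u(x,y)$.

First apply Lemma 6.2 to the empirical measure of $n^{16}$ draws from $\mu$. Since $\mathbb E4^{\deg_H(i)}\le e^{6d}\le n^6$, the expected distance is at most $1/n$. At this cost we may assume that $|\Omega|\le n^{16}$ and that $\mu$ has full support. This already proves Theorem 4.1(i) when $h$ is below any given absolute constant $h_0$.

From now on, $h\ge h_0$, with $h_0$ large. In particular, $d\le\log^{(3)}n$. Set
$$t=\lfloor h/2\rfloor,\quad N=\lceil n^{8/t}\rceil,\quad\varepsilon=N^{-1/4},\quad\gamma=12^{-t},\quad\delta=b/N,\quad J=\lceil b^{-2}N^{12}\rceil .$$
Note that $N\ge n^{8/\log^*n}$.

Let $(\lambda_j,\phi_j)$ be the orthonormal eigenpairs of $U$ on $L_2(\mu)$. Then $\sum_j\lambda_j^2\phi_j(x)^2\le1$ for every $x$, and $\sum_j\lambda_j^2\le1$. Let $E$ be the span of the $\phi_j$ with $|\lambda_j|>\varepsilon^2$, so that $\dim E\le N$.

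For an operator between finite-dimensional Hilbert spaces, let $\|S\|_{[s]}$ be the $\ell_{4/s}$ quasi-norm of its singular values. Thus $\|\cdot\|_{[0]}$ is the operator norm and $\|\cdot\|_{[2]}$ is the Hilbert–Schmidt norm. These quantities are non-decreasing in $s$ and multiplicative under tensor products. We use two standard facts (McCarthy, 1967):

- $\|ST\|_{[s+s']}\le\|S\|_{[s]}\|T\|_{[s']}$.
- $\|\cdot\|_{[s]}$ is subadditive for $s\le4$, and its $(4/s)$-th power is subadditive for $s\ge4$.

Let $\psi(x)=(1,\vartheta(x)u(x,\cdot))\in\mathbb R\oplus L_2(\mu)$, so that $\|\psi(x)\|^2\le2$. We define operators $S_s:\mathcal H_s\to L_2(\mu)$ for $0\le s\le t$, starting from $\mathcal H_0=\{0\}$. Let $\Pi_s$ be the projection onto the $N$ leading left singular vectors of $S_s$, or onto its range if that is smaller. On $\mathcal K_s=\mathbb R\oplus\mathcal H_s\oplus E$, define
$$R_s(a,c,\zeta)=(a,\ \vartheta\,\Pi_sS_sc+\varepsilon^s\zeta)\in\mathbb R\oplus L_2(\mu).$$
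Then put $\mathcal H_{s+1}=\bigoplus_{k=0}^n\mathcal K_s^{\otimes k}$ and
$$(S_{s+1}c)(x)=\sum_{k=0}^n\gamma^{k+1}\big\langle\psi(x)^{\otimes k},R_s^{\otimes k}c_k\big\rangle .\tag{6.2}$$

**Lemma 6.4.** *For $0\le s\le t$, $\|S_s\|_{[s+1]}\le1$.*

*Proof.* We use induction on $s$. The operator $R_s$ is a sum of three operators, one for each argument, and each has $\|\cdot\|_{[s]}\le1$. For the third this follows from $\varepsilon^sN^{s/4}=1$. Hence $\|R_s\|_{[s]}\le3^t$.

Factor $S_{s+1}=GT$, where
$$T=\bigoplus_k(2\gamma)^{k+1}R_s^{\otimes k},\qquad(Gg)(x)=\sum_k2^{-(k+1)}\langle\psi(x)^{\otimes k},g_k\rangle .$$
The $k$th summand of $T$ has $\|\cdot\|_{[s]}\le(2\gamma3^t)^{k+1}\le2^{-t(k+1)}$. Since $s\le t$, this gives $\|T\|_{[s]}\le1$. Also $\|G\|_{[2]}^2\le\sum_k4^{-(k+1)}2^k\le1$. Therefore $\|S_{s+1}\|_{[s+2]}\le1$. ∎

Let $V$ be spanned by all $f$ and $\vartheta f$ with $f$ in the range of some $\Pi_s$. Its dimension $M$ is at most $2tN\le N^2$.

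We place the new model on a second copy $\Omega'$ of $\Omega$, and work on the disjoint union $\Omega^*=\Omega\sqcup\Omega'$. Functions and kernels on $\Omega$ are extended to $\Omega^*$ by copying. The measure $\mu$ lives on $\Omega$ and the measure $\nu$ on $\Omega'$. For a function $e$ on $\Omega^*$ and $\rho\in\{\mu,\nu\}$, write
$$\|e\|_*=\max(\|e\|_{L_2(\mu)},\|e\|_{L_2(\nu)}),\qquad(U^*_\rho e)(x)=\int u^*(x,y)e(y)\,d\rho(y).$$

**Lemma 6.5.** *There are i.i.d. random probability measures $\nu_1,\dots,\nu_J$, each with mean $\mu$ and at most $N^5$ atoms, and a symmetric kernel $u^*$ on $\Omega^*$ depending on them, with the following properties. The kernel equals $u$ on $\Omega\times\Omega$. With $\nu$ the copy of $J^{-1}\sum_j\nu_j$ on $\Omega'$, the following hold together with probability at least $1/2$.*

- **P1.** *For $f\in V$, we have $\nu(f)=\mu(f)$ and $U^*_\mu f=U^*_\nu f=Uf$ on $\Omega^*$.*
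- **P2.** *$|u^*-u|\le\delta$ everywhere.*
- **P3.** *For every $e$ and $\rho\in\{\mu,\nu\}$, there is $\zeta\in E$ with $\|\zeta\|_{L_2(\mu)}\le\|e\|_*$ and $\|U^*_\rho e-U\zeta\|_*\le4\varepsilon\|e\|_*$.*
- **P4.** *$\|(I-\Pi_s)S_sc\|_*\le2\varepsilon^s\|c\|$ for $1\le s\le t$ and all $c\in\mathcal H_s$.*

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, $V$ has a basis $f_1,\dots,f_M$ for which there are functions $g_1,\dots,g_M$ with
$$\mu(|f_i|)=1,\qquad|g_i|\le1,\qquad\mu(f_ig_j)=\mathbf 1(i=j).$$
Define $\Psi_s(x)\in\mathcal H_s$ by $\langle\Psi_s(x),c\rangle=((I-\Pi_s)S_sc)(x)$. Consider the functions
$$1,\quad f_i,\quad|f_i|,\quad f_ig_j,\quad f_i\,Uf_j,\quad\phi_i\phi_j\ \ (\phi_i,\phi_j\in E),\quad\|\Psi_s\|^2 .\tag{6.3}$$
There are at most $N^5$ of them. The probability measures that agree with $\mu$ on (6.3) form a polytope, whose vertices have at most $N^5$ atoms. Write $\mu$ as a convex combination of vertices, and draw the $\nu_j$ from this combination.

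*Verification of P1.* Put
$$a_i(x)=\int u(x,y)f_i(y)\,d(\mu-\nu)(y),\qquad\beta_{ij}=\nu(a_if_j).$$
By (6.3) and the symmetry of $u$,
$$\mu(a_if_j)=\mu(f_jUf_i)-\nu(f_iUf_j)=0,$$
$$\beta_{ij}=\mu(f_jUf_i)-\iint u(x,y)f_j(x)f_i(y)\,d\nu\,d\nu=\beta_{ji}.$$
For $x\in\Omega$ and $y\in\Omega'$, define
$$u^*(x,y)=u^*(y,x)=u(x,y)+\sum_ia_i(x)g_i(y).$$
For $x,y\in\Omega'$, define
$$u^*(x,y)=u(x,y)+\sum_i\{a_i(x)g_i(y)+g_i(x)a_i(y)\}-\sum_{i,j}\beta_{ij}g_i(x)g_j(y).$$
On $\Omega$, the identity $U^*_\mu f_j=Uf_j$ is trivial. On $\Omega'$, it follows from $\mu(a_if_j)=0$. For $U^*_\nu f_j$, the term $u$ contributes $Uf_j-a_j$, and the term $\sum_ia_i(x)g_i(y)$ contributes $a_j$. On $\Omega'$ the two remaining terms contribute $\pm\sum_i\beta_{ij}g_i$ and cancel.

*Verification of P2.* Each $a_i(x)$ is an average of $J$ independent centered variables. Each of these lies in an interval of length $2$, because $\nu_j(|f_i|)=1$. Hoeffding's inequality gives
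$$\mathbb P\big(|a_i(x)|>\delta/(3M^2)\big)\le2e^{-N^2/18}.$$
There are at most $n^{16}N^2$ pairs $(x,i)$, so with probability $1-o(1)$ all the $|a_i(x)|$ are at most $\delta/(3M^2)$. The $|\beta_{ij}|$ then obey the same bound, and P2 follows.

*Verification of P3.* Let $r(x,y)=u(x,y)-\sum_{\phi_j\in E}\lambda_j\phi_j(x)\phi_j(y)$. Since $\sum_{\phi_j\in E}\phi_j(y)^2\le N$, Cauchy–Schwarz gives $|r|\le2N^{1/2}$. For $\rho,\rho'\in\{\mu,\nu\}$, the fourth power of the norm of $r$ as an operator from $L_2(\rho)$ to $L_2(\rho')$ is at most
$$\tau(\rho,\rho')=\int r(x,y)r(y,x')r(x',y')r(y',x)\,d\rho(x)\,d\rho(x')\,d\rho'(y)\,d\rho'(y')\ge0 .$$
Here $\tau(\mu,\mu)=\sum_{|\lambda_j|\le\varepsilon^2}\lambda_j^4\le\varepsilon^4$.

Expand each occurrence of $\nu$ as an average. Terms with distinct indices have expectation $\tau(\mu,\mu)$, and the others have total weight at most $6/J$. Thus $\mathbb E\tau(\rho,\rho')\le\varepsilon^4+96N^2/J\le2\varepsilon^4$. By Markov's inequality, all the operator norms are at most $3\varepsilon$ with probability at least $1-6/81$.

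Take $\zeta=\sum_{\phi_j\in E}\rho(e\phi_j)\phi_j$. By (6.3), these $\phi_j$ are orthonormal under both measures, so Bessel's inequality gives $\|\zeta\|_{L_2(\mu)}\le\|e\|_*$. Finally,
$$U^*_\rho e-U\zeta=\int(r+u^*-u)(\cdot,y)\,e(y)\,d\rho(y),$$
which under P2 has norm at most $(3\varepsilon+\delta)\|e\|_*\le4\varepsilon\|e\|_*$.

*Verification of P4.* Let $\Sigma_\rho=\int\Psi_s\otimes\Psi_s\,d\rho$. By Lemma 6.4, the singular values $\varsigma_j$ of $S_s$ satisfy $\varsigma_j\le j^{-(s+1)/4}$. Hence
$$\|\Sigma_\mu\|_{[0]}\le N^{-(s+1)/2},\qquad\operatorname{tr}\Sigma_\mu=\sum_{j>N}\varsigma_j^2\le\big(N^{-(s+1)/4}\big)^{2-4/(s+1)}=N^{-(s-1)/2}.$$
Each $\Sigma_{\nu_j}$ is positive semidefinite and has the same trace as $\Sigma_\mu$, by (6.3). Therefore $\mathbb E\|\Sigma_\nu-\Sigma_\mu\|_{[2]}^2\le N^{-(s-1)}/J$. Outside an event of probability $tN/J$, we get $\|\Sigma_\nu\|_{[0]}\le2N^{-s/2}=2\varepsilon^{2s}$ for every $s$. This proves P4. The failure probabilities above sum to less than $1/2$. ∎

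Under P2, the kernel $p^*(x,y)=\vartheta(x)\vartheta(y)u^*(x,y)$ takes values in $[0,1]$. A *message of height $0$* is any function $\Omega^*\to[0,1]$, and its size is $1$. A *message of height $s+1$* is a product
$$m=\prod_{j=1}^kq_j,\qquad q_j(x)=\int p^*_{\sigma_j}(x,y)\,m_j(y)\,d\rho_j(y),$$
where $0\le k\le n$, $\sigma_j\in\{0,1\}$, $\rho_j\in\{\mu,\nu\}$, and the $m_j$ are messages of height $s$. Its size is one plus the sum of their sizes. All messages take values in $[0,1]$. Let $\Gamma=4/\gamma$.

**Lemma 6.6.** *Assume P1–P4. For every message $m$ of height $s\le t$ and size $v$, there is $c\in\mathcal H_s$ with*
$$\|c\|\le\Gamma^{2v-1},\qquad\|m-\Pi_sS_sc\|_*\le\Gamma^{2v-1}\varepsilon^s .$$

*Proof.* For $s=0$, take $c=0$. Let $m$ have height $s+1$, let $m_j$ have size $v_j$, and put $\Gamma_j=\Gamma^{2v_j-1}$. By induction, $m_j=\Pi_sS_sc_j+e_j$ with $\|c_j\|\le\Gamma_j$ and $\|e_j\|_*\le\Gamma_j\varepsilon^s$.

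We have $q_j=a_j\pm\vartheta\,U^*_{\rho_j}(\vartheta m_j)$, where the constant $a_j$ is $0$ or $\rho_j(m_j)$. Apply P1 to $\vartheta\Pi_sS_sc_j$. Apply P3 to $\varepsilon^{-s}\vartheta e_j$, obtaining $\zeta_j\in E$ of norm at most $\Gamma_j$. Put
$$z_j=(a_j,\pm c_j,\pm\zeta_j)\in\mathcal K_s,\qquad\tilde q_j(x)=\langle\psi(x),R_sz_j\rangle .$$
Then
$$\|z_j\|\le2\Gamma_j,\qquad\sup|\tilde q_j|\le3\Gamma_j,\qquad\|q_j-\tilde q_j\|_*\le4\Gamma_j\varepsilon^{s+1}.$$
Replace the factors $q_j$ by $\tilde q_j$ one at a time. Since $0\le q_j\le1$,
$$\Big\|m-\prod_j\tilde q_j\Big\|_*\le\sum_{j=1}^k4\cdot3^{j-1}\varepsilon^{s+1}\prod_l\Gamma_l\le2\cdot3^k\varepsilon^{s+1}\prod_l\Gamma_l .$$
By (6.2), $\prod_j\tilde q_j=S_{s+1}c$ for $c=\gamma^{-(k+1)}z_1\otimes\cdots\otimes z_k$, and $2\|c\|\le(2/\gamma)^{k+1}\prod_l\Gamma_l$. Now P4 gives
$$\|m-\Pi_{s+1}S_{s+1}c\|_*\le\{2\cdot3^k+(2/\gamma)^{k+1}\}\,\varepsilon^{s+1}\prod_l\Gamma_l\le\Gamma^{k+1}\varepsilon^{s+1}\prod_l\Gamma_l .$$
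Both claims follow, because $\Gamma^{k+1}\prod_l\Gamma_l=\Gamma^{2v-1}$. ∎

*Proof of Theorem 4.1(i).* Let $\mathcal G$ be the event in Lemma 6.5. On $\mathcal G$, let $Q$ be the SBM with type distribution $\nu$ and edge probabilities $(2d/n)p^*$. It has at most $JN^5\le b^{-2}n^{C/h}$ blocks. We apply Lemma 6.2 on $\Omega^*$ with the kernel $p^*$. Let $\mathcal B_i$ be the ball of radius $t+1$ around $i$ in $H$.

*Tree-like nodes.* If $\mathcal B_i$ induces a tree, let $I_i$ be the ball of radius $t$. There are at most $2^{|\mathcal B_i|}$ labellings, and each $m_\sigma$ is a message of height $t$ and size $|I_i|$. By P1, the measures $\mu$ and $\nu$ agree on the range of $\Pi_t$. Lemma 6.6 and $\varepsilon^t\le n^{-2}$ therefore give
$$\mathcal D_i(I_i)\le(2\Gamma^2)^{|\mathcal B_i|}\,n^{-2}.$$

The ball is dominated by a branching process with $\mathrm{Binomial}(n,2d/n)$ offspring. Hence $\mathbb E(2\Gamma^2)^{|\mathcal B_i|}\le y_{t+1}$, where $y_0=2\Gamma^2$ and $y_{j+1}=y_0e^{2dy_j}$. The numbers $w_j=4dy_j$ satisfy $w_{j+1}\le w_je^{w_j/2}\le e^{w_j}$. Thus
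$$\log^*y_{t+1}\le t+1+\log^*(8d\Gamma^2)\le h/2+\log^*d+\log^*h+C\le\log^*n-2,$$
provided $h_0$ is large. It follows that $y_{t+1}\le\log n$. These nodes contribute at most $(\log n)/n$ in total.

*Other nodes.* If $\mathcal B_i$ does not induce a tree, take $I_i=\{i\}$. Such a node starts a path of $v\le2t+3$ vertices whose last vertex has a further edge back into the path. The expected number of these nodes is at most
$$\sum_{v\le2t+3}v(2d)^v\le\log n .$$
Let $\Delta=\lceil4\log n/\log\log n\rceil$. By (6.1), all degrees are at most $\Delta$ with probability at least $1-1/n$. In that case, Lemma 6.2(b),(c) and P2 give
$$\mathbb E_\nu[\mathcal D_i(\{i\})\mathbf 1_{\mathcal G}]\le4^\Delta(J^{-1/2}+\delta)\le2\cdot4^\Delta/N .$$

Since $H$ and $\nu$ are independent, we conclude that
$$\mathbb E_\nu[\mathrm{TV}(P_\mu,Q)\mathbf 1_{\mathcal G}]\le\frac{1+\log n}{n}+\frac{2\cdot4^\Delta\log n}{N}.$$
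The right side tends to zero uniformly, because $4^\Delta=n^{O(1/\log\log n)}$ and $N\ge n^{8/\log^*n}$. As $\mathbb P(\mathcal G)\ge1/2$, some outcome in $\mathcal G$ has distance at most twice this bound. ∎

### 6.3 Proof of the lower bound

**Proof outline:** We arrange communities in levels. Intersections of communities at one level are connected to communities at the next, so the number of observable communities grows like a tower. We hide $M=n^{\Omega(1/h)}$ bits in the distribution of overlaps at the last level, and show that tree counts recover all of them (Lemmas 6.7 and 6.8). There are too few small blockmodels to account for all $2^M$ possibilities. Generating functions of the type by products and by $U$ is familiar from the theory of fractional isomorphism (Grebík and Rocha, 2022). Here we need to control the statistical cost of doing so.

**The sizes of the levels.** Let $c_1>0$ be a small absolute constant. Define integers backwards by
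$$\ell_{t+1}=\lfloor c_1h^{-1}\log n\rfloor,\qquad\ell_t=\lceil2\log_2\ell_{t+1}\rceil,\qquad\ell_s=\lceil(\log_2\ell_{s+1})^2\rceil\quad(s<t).$$
Stop at the first term that is at most $\max(2^{10},\log^{(3)}d)$, omitting the second entry if it is undefined. Choose $t$ so that this term is $\ell_0$. Then $t\ge1$. Above an absolute constant, two steps of the recursion take $\ell$ below $\log\ell$, so $t\le Ch$. Put
$$r_s=2^{\ell_s},\qquad M=r_{t+1},\qquad k_s=\Big\lceil\frac{\ell_{s+1}}{\ell_s-\log_2\ell_{s+1}}\Big\rceil .$$
Then $3\le k_s\le\ell_{s+1}\le r_s$, and $\binom{r_s}{k_s}\ge(r_s/k_s)^{k_s}\ge r_{s+1}$.

The ratio $k_s\ell_s/\ell_{s+1}$ is at least $1$. It is at most $3$ for $s=t$, and at most $1+3/\log_2\ell_{s+1}$ for $s<t$. Since $\ell_1>2^{10}$ and $\ell_s\le\ell_{s+1}^{0.7}$,
$$\prod_{s=0}^t\frac{k_s\ell_s}{\ell_{s+1}}\le9 .\tag{6.4}$$

**The types.** A mixed type is an array $x=(x_{s,a})$ of signs, with $0\le s\le t$ and $1\le a\le r_s$. For $0\le s\le t$, choose $r_{s+1}$ distinct products of $k_s$ distinct signs from level $s$, and call them $\chi_{s+1,a}(x)$. For $\omega\in\{\pm1\}^M$, let $\mu_\omega$ have density
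$$1+M^{-1}\sum_{a=1}^M\omega_a\chi_{t+1,a}$$
with respect to the uniform distribution. Thus $\mu_\omega(\chi_{t+1,a})=\omega_a/M$.

Call the $x_{s,a}$ with $0\le s\le t$, and the $\chi_{s,a}$ with $1\le s\le t$, the *features* of level $s$. They are centered and orthonormal under every $\mu_\omega$. Indeed, a product of two features contains at most two signs from level $t$, while $k_t\ge3$.

**The communities.** Each feature $f$ defines two communities, $\{f=1\}$ and $\{f=-1\}$. A mixed node has weight $\beta_s=1/(8\cdot2^sr_s)$ in the one it belongs to, where $s$ is the level of $f$. It has weight $\beta_*\ge1/2$ in one further community $*$, chosen so that its weight vector $z(x)$ sums to one. The norm $\|z(x)\|_2$ does not depend on $x$. The number of communities is $K\le9r_t\le18\ell_{t+1}^2\le(\log n)^2$.

Let $B=(\mathbf 1\mathbf 1^T+B_0)/2$. The symmetric matrix $B_0$ has unit diagonal, and its only other non-zero entries are:

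- $1/2$ between $\{x_{s,a}=\epsilon\}$ and $\{\chi_{s,a}=\epsilon\}$, for $1\le s\le t$ and $\epsilon=\pm1$;
- $2^{-a-1}$ between $*$ and $\{x_{0,a}=1\}$.

The off-diagonal row sums of $B_0$ are at most $1/2$. Hence $\lambda_{\min}(B)\ge1/4$, and all entries of $B$ lie in $[1/2,1]$.

Define the OCCAM $P_\omega$ as follows. With probability $n^{-1/2}$, a node is pure in a uniformly chosen community. Otherwise it has membership $z(x)/\|z(x)\|_2$, with $x\sim\mu_\omega$. Take $\theta_i\equiv1$ and $\alpha_n=d\|z\|_2^2/n$. Then $P_\omega\in\mathcal M(n,d,1/2)$, with $\vartheta=1$ on mixed types. Every community has a pure node with probability at least $1-Ke^{-\sqrt n/K}$.

For mixed types, expanding $u(x,y)=z(x)Bz(y)^T$ gives
$$u(x,y)=u_0+g(x)+g(y)+\lambda_0\sum_ax_{0,a}y_{0,a}+\sum_{s=1}^t\lambda_s\sum_a\begin{pmatrix}x_{s,a}&\chi_{s,a}(x)\end{pmatrix}\begin{pmatrix}1&\frac12\\\frac12&1\end{pmatrix}\begin{pmatrix}y_{s,a}\\\chi_{s,a}(y)\end{pmatrix}.$$
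Here $u_0$ is a constant, $\lambda_s=\beta_s^2/4$, and $g(x)=\frac18\beta_*\beta_0\sum_a2^{-a}x_{0,a}$. Let $U$ be the operator with this kernel on $L_2(\mu_\omega)$. By orthonormality, for every $\omega$,
$$U1=u_0+g,\qquad x_{s,a}=\tfrac83\lambda_s^{-2}U^2\chi_{s,a}-\tfrac{10}3\lambda_s^{-1}U\chi_{s,a}\quad(1\le s\le t).\tag{6.5}$$

**Marked trees.** A *mark* is a $\pm1$-valued function of the signs at level $0$. A marked tree $F$ is a rooted tree with a mark at each vertex. It represents the function $f_F$, defined as the mark of the root times $\prod_jUf_{F_j}$, where the $F_j$ are the subtrees at the children of the root. Define
$$\mathrm{cost}(F)=\prod_w(C_2\,\mathrm{ch}(w)!),$$
where $C_2\ge2$ is the constant in the next lemma. A linear combination $\sum a_FF$ has cost $\sum|a_F|\,\mathrm{cost}(F)$.

**Lemma 6.7.** *There is an absolute constant $C_2$ with the following property. For each marked tree $F$ with at most $\log n$ vertices there is an estimator $\hat T_F$, not depending on $\omega$. Conditionally on a single event of probability $1-o(1)$, all these estimators satisfy*
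$$\mathbb E|\hat T_F-\mu_\omega(f_F)|\le n^{-1/3}\,\mathrm{cost}(F).$$

*Proof.* Let $n_1=\lfloor n/2\rfloor$. For $i\le n_1$, let $Y_i$ be the number of neighbors of $i$ among the last $n-n_1$ nodes. Put $\Lambda(x)=d(1-n_1/n)(U1)(x)\in[d/4,d]$. By (6.5), this depends only on the signs at level $0$. It takes $m=2^{r_0}$ values, which are separated by at least $d/(128m^2)$. The stopping rule gives $m\le\max(C,\log d)$.

**Claim.** *There is an absolute $C_1\ge1$ such that every mark $f$ can be written as $f(x)=\mathbb E\,\xi(\mathrm{Poisson}(\Lambda(x)))$ with $|\xi|\le C_1$.*

Suppose first that $d\ge2^{18}m^4$. Assign a Poisson observation to the nearest of the $m$ means. By Chebyshev's inequality, the error probability is at most $1/4$. The matrix of assignment probabilities is then within $1/2$ of the identity in the maximum row sum norm. Applying its inverse to $f$ gives $\xi$ with $|\xi|\le2$.

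If $d<2^{18}m^4$, then both $d$ and $m$ are bounded by absolute constants. The matrix $(e^{-\Lambda}\Lambda^y/y!)_{\Lambda,\,0\le y<m}$ is a rescaled Vandermonde matrix with bounded, separated nodes, so its inverse is bounded. This proves the claim.

Now condition on the types of the last $n-n_1$ nodes. There are at most $2^K$ mixed types. By Hoeffding's inequality, with probability $1-o(1)$, the conditional mean of $Y_i$ given $x_i=x$ is within $2dn^{-0.4}$ of $\Lambda(x)$ for every mixed $x$. On this event, Le Cam's Poisson approximation inequality puts the conditional law of $Y_i$ within $d^2/n+2dn^{-0.4}\le n^{-1/3}$ of $\mathrm{Poisson}(\Lambda(x))$ in total variation.

The pairs $(x_i,Y_i)$, $i\le n_1$, are conditionally i.i.d. Given these pairs, the edges among the first $n_1$ nodes are independent with their original probabilities. Apply Lemma 6.3 with the pairs as types, $D=d$, and the functions $\xi$ of the claim. For a tree with $v$ vertices, the bias from pure nodes is at most $2vC_1^vn^{-1/2}$. The bias from the Poisson approximation is at most $2vC_1^vn^{-1/3}$. Adding the standard deviation proves the lemma with $C_2=16C_1$. ∎

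**Lemma 6.8.** *Each $\chi_{t+1,a}$ is represented by a linear combination of marked trees that does not depend on $\omega$. Its cost is at most $2^\kappa$, where $\kappa\le Cc_1\log n$, and each of its trees has at most $\kappa$ vertices.*

*Proof.* Each $\chi_{1,a}$ is a mark, represented by a single vertex at cost $C_2$. Suppose that every $\chi_{s,a}$ has a representation of cost at most $2^{\kappa_s}$.

Applying $U$ adds a new root with one child and mark $1$, and multiplies the cost by $C_2$. By (6.5), $x_{s,a}$ is represented by trees with such a root, at cost at most
$$6C_2^2\lambda_s^{-2}2^{\kappa_s}\le2^{\kappa_s+C\ell_s}.$$
Here we used $s\le\ell_s$.

A product of $k_s$ such functions is represented by identifying roots. Its cost is at most $k_s!$ times the product of the costs. Since $\log_2k_s\le\ell_s$, we may take $\kappa_{s+1}=k_s(\kappa_s+C\ell_s)$. Equivalently,
$$\frac{\kappa_{s+1}}{\ell_{s+1}}=\frac{k_s\ell_s}{\ell_{s+1}}\Big(\frac{\kappa_s}{\ell_s}+C\Big).$$
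By (6.4), $\kappa=\kappa_{t+1}\le Ct\,\ell_{t+1}\le Cc_1\log n$.

We do not collect like terms, so every coefficient has absolute value at least one. A tree with $v$ vertices in the combination therefore satisfies $2^v\le\mathrm{cost}(F)\le2^\kappa$. ∎

*Proof of Theorem 4.1(ii).* Choose $c_1$ so that $M^22^\kappa\le n^{1/4}$. Lemmas 6.7 and 6.8 give estimates of the numbers $\omega_a/M$ with conditional mean absolute error at most $2^\kappa n^{-1/3}$. Let $\hat\omega$ be their vector of signs. By Markov's inequality and a union bound,
$$P_\omega(\hat\omega\ne\omega)\le M^22^\kappa n^{-1/3}+o(1)=o(1),\tag{6.6}$$
uniformly in $\omega$ and $d$.

Round the proportions and edge probabilities of an SBM with $L$ blocks to multiples of $1/(Ln^3)$. This changes the network distribution by at most $2/n$ and leaves at most $(Ln^3+1)^{2L^2}$ models. Each rounded model gives probability above $1/n$ to fewer than $n$ of the disjoint events $\{\hat\omega=\omega\}$.

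Since $M\ge n^{c_1/(2h)}$, for $L=\lfloor M^{1/3}\rfloor$ we have $n(Ln^3+1)^{2L^2}<2^M$. There is therefore an $\omega$ such that $\mathcal E=\{\hat\omega=\omega\}$ has probability at most $3/n$ under every SBM with $L$ blocks. Take $P=P_\omega$.

It remains to treat a sparse DCSBM with $L'$ blocks. Its edge probabilities are bilinear in the vectors $\theta_ie_{c_i}\in\mathbb R^{L'}$. Only $L'\Delta+1$ monomials of degree at most $\Delta$ can be non-zero on such vectors. Apply the Richter–Tchakaloff theorem and Lemma 6.1, with $D=\log n$ and $\Delta=\lceil8\log n\rceil$. The DCSBM is then within $1/n$ of an SBM with $L'\Delta+1$ blocks. This number is at most $L$ when $L'\le n^{c/h}$ and $c$ is small, so $\mathcal E$ has probability at most $4/n$. ∎

*Proof of Corollary 4.2.* Part (i) is immediate from Theorem 4.1(i). For the upper bound in (ii), round the approximating blockmodels as above. For the lower bound, (6.6) shows that the $2^M$ distributions $P_\omega$ are at pairwise distance $1-o(1)$. ∎

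### 6.4 Proof of the result for fixed $K$

*Proof of Theorem 4.3(i).* Let $\Delta=\lceil4\log n/\log\log n\rceil$. On the unit sphere, the polynomials of degree at most $\Delta$ are spanned by the homogeneous ones of degrees $\Delta$ and $\Delta-1$. By the Richter–Tchakaloff theorem, some distribution on the non-negative part of the sphere, with at most $2\binom{\Delta+K-1}{K-1}\le C_KL_n$ atoms, has the same moments as $\mathcal F_Z$ up to order $\Delta$.

Use this distribution in place of $\mathcal F_Z$. The result is a sparse DCSBM with one block per atom. Since $\theta_i$ and $Z_{i\cdot}$ are independent, the moments of $X$ up to order $\Delta$ are unchanged. Lemma 6.1, with $D$ constant, bounds the distance by $1/n$. ∎

*Proof of Theorem 4.3(ii).* For any model, let $T$ be the integral operator, with respect to its type distribution, whose kernel is $n$ times the edge probability. Under the OCCAM, $T^j1=a^jX(B\Sigma)^{j-1}B\bar X^T$. By B2, there are constants $a_{kj}$ with $X_k=\sum_{j=1}^Ka_{kj}T^j1$.

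In an arbitrary model, define $\tilde X_k$ by this same combination. Let $q=\lfloor\log n/(30K\log\log n)\rfloor$, and let
$$G=\big(\mathbb E\,\tilde X^\beta\tilde X^{\beta'}\big)_{|\beta|=|\beta'|=q}$$
be the Gram matrix of the monomials of degree $q$. Its order is $\binom{q+K-1}{K-1}$, which exceeds $c_KL_n$ for a suitable $c_K$.

Under a DCSBM with $L$ blocks, each $\tilde X^\beta$ is $\theta^q$ times a function of the block. Thus $\operatorname{rank}G\le L$, and $G$ is singular if $L\le c_KL_n$.

Under the OCCAM, $\lambda_{\min}(G)\ge C^{-q}=n^{-o(1)}$. To see this, let $f$ be a homogeneous polynomial of degree $q$. Fix a cube $\mathcal Q$ inside both the unit ball and the cone over the open set in B1. Independence, Jensen's inequality and polar coordinates give
$$\mathbb Ef(X)^2=\mathbb E\theta_1^{2q}\,\mathbb Ef(Z_{1\cdot})^2\ge C^{-1}\int_{\mathcal Q}f^2 .$$
Expand $f$ in the orthonormal product Legendre polynomials of $\mathcal Q$ of total degree at most $q$. Their monomial coefficients are at most $C^q$ in absolute value. The squared coefficients of $f$ therefore sum to at most $C^q\int_{\mathcal Q}f^2$, which gives the eigenvalue bound.

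Each entry of $G$ is a linear combination of densities of trees with $v\le2qK+1$ vertices, and the absolute coefficients sum to at most $C^q$. Apply Lemma 6.3 with $D=\log n$, $n_1=n$ and $\xi_w\equiv1$. Under the OCCAM and under every sparse DCSBM, $(\log n)^{v-1}\hat T_F$ estimates such a density without bias. Its standard deviation is at most $(\log n)^{3v}n^{-1/2}\le n^{-0.3+o(1)}$.

We obtain an estimator with $\mathbb E\|\hat G-G\|_F\le n^{-0.3+o(1)}$. The smallest singular value of $\hat G$ thus exceeds $n^{-1/4}$ with probability tending to one under the OCCAM. It does so with probability tending to zero, uniformly, under sparse DCSBMs with at most $c_KL_n$ blocks. ∎
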